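# A short proof of the look-ahead bias bound for least squares Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woo, Liu, and Choi (2018) measure the look-ahead bias of the least squares Monte Carlo (LSM) algorithm against its leave-one-out version (LOOLSM), and bound it in terms of the regressors-to-paths ratio. We prove their theorem with one backward induction, which shows that the two algorithms give a fixed path the same payout with probability tending to one. No earlier convergence result for LSM is used. When the no-tie assumption holds uniformly in the basis size, the same induction gives bounds that are uniform in the numbers of both regressors and paths.

*Keywords:* Bermudan option, Least squares Monte Carlo, Look-ahead bias, Leave-one-out cross-validation, Exchangeability

## 1. Introduction

Pricing a Bermudan option by simulation requires an exercise rule. The least squares Monte Carlo (LSM) algorithm of Longstaff and Schwartz (2001) learns one by regressing future payouts on $M$ basis functions over $N$ paths, and then applies it to those same paths. Each decision therefore depends slightly on the future of the path on which it is made. The resulting overvaluation is known as look-ahead bias.

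### 1.1. Earlier analysis of the bias

Woo et al. (2018) introduce the leave-one-out LSM (LOOLSM) algorithm and take the gap between the two prices as the measure of this bias. Their Theorem 1 states that the path-wise gap is $O_p(M/N)$, that the expected price gap is at most $\varepsilon+r_\varepsilon M/N$, and that the price gap vanishes in probability.

Their proof, the only one we know of, has three layers. A first lemma characterizes when the leave-one-out correction reverses a decision and derives a recursive inequality for the bias. A second lemma bounds the three quantities in that inequality. Separate truncation arguments then yield the path-wise bound and the expectation bound.

The second lemma also imports the almost sure convergence of the LSM coefficients from Clément et al. (2002, Lemma 3.2). That result needs an induction of its own, because the regression responses are dependent across paths. The dependence is handled by a perturbation inequality in all the later coefficients, followed by a law of large numbers on neighborhoods of the exercise boundaries. Lapeyre and Lelong (2021) take the same route for neural networks. Zanger (2020) obtains error estimates for LSM on a single set of paths in terms of Vapnik–Chervonenkis dimension.

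### 1.2. Contribution of this study

We replace the two lemmas, the truncation arguments, and the imported convergence result with one short induction. The paths are exchangeable, so the mean squared error over the sample equals that of a single path. Regression cannot enlarge this error. Hence the dependence across paths needs no separate treatment, and we never have to work out when a decision is reversed.

Several ingredients come from earlier work. Comparing LSM with its infinite-sample version under a no-tie condition is due to Clément et al. (2002). Controlling the leave-one-out correction through the mean leverage $M/N$ is due to Woo et al. (2018). The contraction property of empirical projections is a standard tool in regression schemes for backward equations (Gobet et al., 2005; Lemor et al., 2006). Our contribution is to combine them in an induction that proves the convergence of LSM and the bias theorem together.

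We define the algorithms in § 2, state the theorem in § 3, and treat growing basis sets in § 4. Concluding remarks are in § 5, and the proofs are in the appendices.

## 2. Method

Our notation mostly follows Woo et al. (2018).

- The exercise dates are $i=1,\dots,I$. The Markov state is $S^{[i]}$ and the discounted payout is $Z^{[i]}(S^{[i]})$.
- The true option and continuation values are given by $V^{[I]}=Z^{[I]}$, $C^{[i]}(s)=\mathbb E[V^{[i+1]}(S^{[i+1]})\mid S^{[i]}=s]$, and $V^{[i]}=\max(C^{[i]},Z^{[i]})$.
- A simulation uses the first $N$ of a sequence of independent copies of the state process. A subscript $n$ refers to the $n$-th path, as in $Z_n^{[i]}=Z^{[i]}(S_n^{[i]})$. Bold letters collect the $N$ paths, and $\|\cdot\|$ is the Euclidean norm. Both $\mathbb P$ and $\mathbb E$ refer to repeated simulations.
- The row vector $x_n^{[i]}=(f_0(S_n^{[i]}),\dots,f_{M-1}(S_n^{[i]}))$ of basis values is the $n$-th row of the matrix $\boldsymbol X^{[i]}$.
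- The hat matrix $\boldsymbol H^{[i]}$ is the orthogonal projection onto the column space of $\boldsymbol X^{[i]}$. Its diagonal entries $h_n^{[i]}\in[0,1]$ are the leverages. As in Woo et al. (2018), we take $\boldsymbol X^{[i]}$ to have rank $M$ and $h_n^{[i]}<1$.

Any continuation estimates $C_n^{[i]}$ determine path-wise payouts by

$$
Y_n^{[I]}=Z_n^{[I]},\qquad
Y_n^{[i]}=\begin{cases}Y_n^{[i+1]}&\text{if } C_n^{[i]}\ge Z_n^{[i]},\\ Z_n^{[i]}&\text{otherwise,}\end{cases}
\qquad 1\le i<I, \tag{1}
$$

and $Y_n^{[0]}=Y_n^{[1]}$. The price estimate is the average of the $Y_n^{[0]}$.

### 2.1. The LSM algorithm

From now on, $Y_n^{[i]}$ denotes the LSM payout, obtained from (1) with

$$
\boldsymbol C^{[i]}_{\rm LSM}=\boldsymbol H^{[i]}\boldsymbol Y^{[i+1]}. \tag{2}
$$

The infinite-sample version of the algorithm uses expectations in place of sample averages. Its payouts $y_n^{[i]}$ are obtained from (1) with

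$$
c_n^{[i]}=C_M^{[i]}(S_n^{[i]})
:=x_n^{[i]}\;\mathbb E\big[x_1^{[i]\top}x_1^{[i]}\big]^{-1}\,\mathbb E\big[x_1^{[i]\top}y_1^{[i+1]}\big]. \tag{3}
$$

The inverse exists because a null vector would almost surely be a null vector of $\boldsymbol X^{[i]}$. Note that $c_n^{[i]}$ and $y_n^{[i]}$ are functions of path $n$ alone and do not depend on $N$.

### 2.2. The LOOLSM algorithm

The LOOLSM payouts $Y^{[i]}_{n,\rm LOO}$ are obtained from (1) with

$$
C^{[i]}_{n,\rm LOO}=C^{[i]}_{n,\rm LSM}-\frac{h_n^{[i]}}{1-h_n^{[i]}}\Big(Y_n^{[i+1]}-C^{[i]}_{n,\rm LSM}\Big). \tag{4}
$$

This is the *modified* LOOLSM method, for which Woo et al. (2018) state their theorem. It keeps the LSM payouts as regression responses. We return to the unmodified method in § 4.

## 3. Convergence rate of look-ahead bias

### 3.1. Measuring look-ahead bias

The path-wise bias and the price bias are

$$
B_n^{[i]}=Y_n^{[i]}-Y^{[i]}_{n,\rm LOO}\qquad\text{and}\qquad \hat B=\frac1N\sum_{n=1}^N B_n^{[0]}.
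$$

### 3.2. Main result

A continuation estimate enters (1) only through the side of the payout on which it falls. If two estimates approach the same limit, and that limit is not tied with the payout, they lead to the same decision. We should therefore expect the path-wise bias to be exactly zero with high probability.

The assumptions are those of Woo et al. (2018). At date $i$, the space $L^2$ is taken under the law of $S^{[i]}$.

**Assumption 1.** Each $Z^{[i]}$ belongs to $L^2$.

**Assumption 2.** The basis functions $f_0,f_1,\dots$ belong to $L^2$. For $1\le i<I$, we have $C_M^{[i]}\to C^{[i]}$ as $M\to\infty$, and for every $M$,

$$
P_M^{[i]}(\eta):=\mathbb P\big[\,|C_M^{[i]}(S^{[i]})-Z^{[i]}(S^{[i]})|\le\eta\,\big]\to0\quad\text{as }\eta\to0.
$$

The last condition says that there are no ties: $c_1^{[i]}\ne Z_1^{[i]}$ almost surely. The convergence $C_M^{[i]}\to C^{[i]}$ is needed only in § 4, where convergence in probability suffices.

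**Theorem 1** (Woo et al., 2018). *Under Assumptions 1 and 2, the following hold for every $M$.*

1. *$B_n^{[i]}=O_p(M/N)$. That is, for each $\varepsilon>0$ there is $K_\varepsilon$ such that $\mathbb P[\,|B_n^{[i]}|>K_\varepsilon M/N\,]\le\varepsilon$ for all $N$.*
2. *For each $\varepsilon>0$ there is $r_\varepsilon>0$ such that $\mathbb E[\hat B]\le\mathbb E|\hat B|\le\varepsilon+r_\varepsilon M/N$ for all $N$.*
3. *$\hat B\to0$ in probability as $N\to\infty$.*

The proof is in Appendix A. It also shows that, once $N$ exceeds a threshold depending on $M$ and $\varepsilon$, the bounds hold with $K_\varepsilon=r_\varepsilon=0$. For sufficiently large $N$, the constants can thus be taken independent of $M$.

## 4. Extension to growing basis sets

To make a constant independent of $M$, Woo et al. (2018, proof of Lemma 2) read Assumption 2 as holding uniformly in $M$, that is, $\sup_M P_M^{[i]}(\eta)\to0$ as $\eta\to0$. Under this reading, our induction gives the theorem for all $M$ and $N$ simultaneously.

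**Theorem 2.** *Suppose that Assumption 1 holds and that Assumption 2 holds uniformly in $M$. Then $K_\varepsilon$ and $r_\varepsilon$ in Theorem 1 can be chosen independently of both $M$ and $N$, and $\hat B\to0$ in probability along every sequence with $M/N\to0$.*

Only one step of the induction changes, as Appendix B shows. The law of large numbers is replaced by the usual bias–variance calculation at the design points (cf. Györfi et al., 2002, Theorem 11.1).

Both theorems also hold for the unmodified LOOLSM method, which regresses its own payouts. The induction hypothesis of Lemma 1 covers those payouts too, so (A.1) and (A.3) apply equally with $\boldsymbol Y^{[i+1]}_{\rm LOO}$ as the response.

## 5. Conclusion

All three parts of the look-ahead bias theorem follow from one fact: on a given path, LSM and LOOLSM both reproduce the infinite-sample payout with probability tending to one. The argument also clarifies what the theorem says about rates. For fixed $M$, its bounds remain true with any positive sequence in place of $M/N$. The linear decay of the expected bias that Woo et al. (2018) observe numerically is therefore a finer property, which neither their theorem nor this study establishes.

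## Appendix A. Proof of Theorem 1

We use two immediate consequences of the definitions.

*Symmetry.* Permuting the paths permutes the entries of every vector below in the same way, so its entries are identically distributed. In particular, $\mathbb E[u_1^2]=\mathbb E\|\boldsymbol u\|^2/N$ for each such vector $\boldsymbol u$, and $\mathbb E[h_1^{[i]}]=\mathbb E[\operatorname{tr}\boldsymbol H^{[i]}]/N=M/N$.

*Domination.* Every payout that (1) assigns to path 1 is one of $Z_1^{[1]},\dots,Z_1^{[I]}$. Any two of them differ by at most $W=2\max_i|Z_1^{[i]}|$, and $\mathbb E[W^2]<\infty$ by Assumption 1.

**Lemma 1.** *For each $i$, $\;\mathbb P\big[\,Y_1^{[i]}=Y^{[i]}_{1,\rm LOO}=y_1^{[i]}\,\big]\to1$ as $N\to\infty$.*

*Proof.* The three payouts coincide at $i=I$, and the case $i=0$ is the same as $i=1$. Let $1\le i<I$ and assume the claim at $i+1$. Write $\boldsymbol Y=\boldsymbol Y^{[i+1]}$ and $\boldsymbol y=\boldsymbol y^{[i+1]}$, and drop the superscript $[i]$ elsewhere. We split

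$$
\boldsymbol C_{\rm LSM}=\boldsymbol H(\boldsymbol Y-\boldsymbol y)+\boldsymbol H\boldsymbol y .
$$

Since $\boldsymbol H$ is an orthogonal projection, symmetry gives

$$
\mathbb E\big[(\boldsymbol H(\boldsymbol Y-\boldsymbol y))_1^2\big]
\le\frac1N\,\mathbb E\|\boldsymbol Y-\boldsymbol y\|^2
=\mathbb E\big[(Y_1-y_1)^2\big]\to0. \tag{A.1}
$$

The limit follows from the induction hypothesis and dominated convergence, with bound $W^2$.

The pairs $(x_n,y_n)$ are independent, identically distributed, and square integrable. By the law of large numbers and (3),

$$
(\boldsymbol H\boldsymbol y)_1
=x_1\Big(\frac1N\sum_{n=1}^N x_n^\top x_n\Big)^{-1}\frac1N\sum_{n=1}^N x_n^\top y_n\;\to\;c_1
\quad\text{in probability.} \tag{A.2}
$$

Hence $C_{1,\rm LSM}\to c_1$ in probability.

Next, $h_1\to0$ in probability because $\mathbb E[h_1]=M/N$, while $Y_1-C_{1,\rm LSM}\to y_1-c_1$ in probability. Therefore

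$$
C_{1,\rm LOO}=C_{1,\rm LSM}-\frac{h_1}{1-h_1}\,(Y_1-C_{1,\rm LSM})\;\to\;c_1
\quad\text{in probability.} \tag{A.3}
$$

Since $c_1\ne Z_1$ almost surely, the three values $C_{1,\rm LSM}$, $C_{1,\rm LOO}$, and $c_1$ lie on the same side of $Z_1$ with probability tending to one. By (1) and the induction hypothesis, the claim holds at $i$. $\square$

*Proof of Theorem 1.* By symmetry, we may take $n=1$. Lemma 1 gives $\mathbb P[B_1^{[i]}\ne0]\to0$. As $|B_1^{[i]}|\le W$, dominated convergence gives $\mathbb E|\hat B|\le\mathbb E|B_1^{[0]}|\to0$, which proves part 3.

Given $\varepsilon>0$, these two limits provide $\delta>0$ such that, for all $i$,

$$
\mathbb P\big[B_1^{[i]}\ne0\big]\le\varepsilon\quad\text{and}\quad\mathbb E|\hat B|\le\varepsilon
\qquad\text{whenever } M/N\le\delta. \tag{A.4}
$$

In this range, parts 1 and 2 hold with any nonnegative constants. For $M/N>\delta$, they follow from $|B_1^{[i]}|\le W$ once we choose $K_\varepsilon$ and $r_\varepsilon$ with $\mathbb P[W>K_\varepsilon\delta]\le\varepsilon$ and $r_\varepsilon\delta>\mathbb E[W]$. $\square$

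*Remarks on the conventions.* Woo et al. (2018) describe $C_M^{[i]}$ as the large-$N$ limit of the LSM estimate, whereas (3) is an explicit formula. Steps (A.1) and (A.2) identify that limit with (3) at date $i$, using the absence of ties only at later dates. By backward induction, the two descriptions agree, whichever one is used in Assumption 2.

The rank convention of § 2 is inessential. Without it, set $C_{n,\rm LOO}=C_{n,\rm LSM}$ when $h_n=1$, use $\mathbb E[h_1]\le M/N$, and discard the basis functions that are redundant in $L^2$. The inverse in (A.2) then exists almost surely for all large $N$.

## Appendix B. Proof of Theorem 2

The constants in Appendix A depend on $M$ only through $\delta$ in (A.4). It therefore suffices to show that $\mathbb P[B_1^{[i]}\ne0]\to0$ along every sequence with $M/N\to0$. Passing to subsequences, we may assume that $M$ is constant or that $M\to\infty$. Lemma 1 covers the first case.

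In the second case, redefine $c_n^{[i]}=C^{[i]}(S_n^{[i]})$, and let $y_n^{[i]}$ be the corresponding payouts from (1). These depend on neither $M$ nor $N$. Backward induction and the Markov property give $\mathbb E[y_n^{[i+1]}\mid S_n^{[i]}]=c_n^{[i]}$. There are again no ties, because

$$
\mathbb P\big[c_1^{[i]}=Z_1^{[i]}\big]\le P_M^{[i]}(\eta)+\mathbb P\big[\,|C_M^{[i]}(S^{[i]})-C^{[i]}(S^{[i]})|>\eta\,\big],
$$

and the right side vanishes as $M\to\infty$ and then $\eta\to0$. The proof of Lemma 1 thus applies unchanged once we re-establish the limit in (A.2).

With the notation of that proof, put $\boldsymbol\xi=\boldsymbol y-\boldsymbol c$. Given all the states at date $i$, the matrix $\boldsymbol H$ is fixed and the $\xi_n$ are independent and centered. Hence $\mathbb E\|\boldsymbol H\boldsymbol\xi\|^2=\mathbb E[\boldsymbol\xi^\top\boldsymbol H\boldsymbol\xi]=N\,\mathbb E[h_1\xi_1^2]$. Also, $\|\boldsymbol c-\boldsymbol H\boldsymbol c\|\le\|\boldsymbol c-\boldsymbol Xb\|$ for every $b\in\mathbb R^M$. By symmetry and orthogonality,

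$$
\mathbb E\big[((\boldsymbol H\boldsymbol y)_1-c_1)^2\big]
=\frac{\mathbb E\|\boldsymbol H\boldsymbol\xi\|^2+\mathbb E\|\boldsymbol c-\boldsymbol H\boldsymbol c\|^2}{N}
\le\mathbb E[h_1\xi_1^2]+\min_{b\in\mathbb R^M}\mathbb E\big[(c_1-x_1b)^2\big].
$$

The first term tends to zero by dominated convergence, since $0\le h_1\le1$ and $\mathbb E[h_1]=M/N\to0$.

The second term tends to zero because $C^{[i]}$ lies in the closed linear span of the basis functions. Indeed, each $C_M^{[i]}(S_1^{[i]})$ is the $L^2$ projection of a payout bounded by $W$. The $C_M^{[i]}$ are thus bounded in $L^2$ and converge to $C^{[i]}$ in probability, hence weakly, and a closed subspace is weakly closed. $\square$
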